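# Sample Allocation for Simultaneous Precision: Convexity and Computational Limits under Normal Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multipurpose surveys are usually allocated by bounding each variance separately. This paper minimizes cost subject to the requirement that all errors fall within their tolerances *simultaneously* with probability $p$. Errors are normal with known covariances, sample sizes are continuous, and the tolerance region is any closed convex set with the origin in its interior.

Without finite population corrections, a power transformation makes the feasible allocations a convex set for every $p>1/2$. If $p\ge .7$, or if the region is symmetric and $p>1/2$, the optimum is unique and has Neyman's form with a matrix of weights. A simple randomized algorithm then approximates its cost within $1+\epsilon$ in polynomial time. For every fixed $p<1/2$, approximation within any polynomial factor is NP-hard.

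With finite population corrections and take-all strata, approximation within any factor below $27/25$ is NP-hard at every fixed confidence level, even for two-sided tolerances. A convex program attains a factor that tends to $27/25$ as $p\to1$.

KEY WORDS: Joint chance constraint; Multiple objective sample allocation; Gaussian inequalities; Hardness of approximation; Stratified sampling.

## 1. INTRODUCTION

Neyman's (1934) allocation has been extended to several variables in two main ways. Dalenius (1953), Yates (1960) and Kish (1976) optimize a weighted average of variances. Kokan (1963), Chromy (1987) and Bethel (1989) bound each variance and apply convex programming. Bethel expresses the optimum through Lagrangian multipliers, derives shadow prices, and gives an algorithm. He chooses the bounds in his example so that each estimate is within about 10% of its target with 90% probability.

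A user who reads several estimates together needs them to be accurate together. That probability depends on the whole covariance matrix, and neither method optimizes it. Even when rescaled to exactly the right joint probability, the usual allocation can cost more than necessary by a factor of order $\log J$ for $J$ variables (Section 8). The difficulty with the joint requirement is that it is a high-dimensional normal integral, with no evident convexity in the sample sizes.

The closest earlier results come from convex geometry. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey (2004) implies that the probability of a fixed *symmetric* convex region is log-concave in the logarithms of the sample sizes. Nayar and Tkocz (2013) show that this fails without symmetry. Milman, Nakamura and Tsuji (2026) let the set and the covariance matrix vary together. They and Ammari (2026) also treat asymmetric sets, with suitable centering or translation. One-sided tolerances for unbiased estimators permit no such adjustment.

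In this paper, Bethel's representation of the optimum, his shadow prices and a convergent algorithm are obtained for the joint requirement. They hold for arbitrary convex regions at confidence levels above $p_0\approx.694$, and for symmetric regions at levels above $1/2$. The symmetric case of the underlying inequality is essentially known, and the asymmetric case is proved here.

Two limits are then located, neither of which arises with variance constraints. The level $1/2$ separates constant-factor approximability from inapproximability. Finite population corrections rule out arbitrarily accurate approximation, and the best attainable cost ratio tends to $27/25$ at high confidence. Whether the asymmetric problem is convex in the sample sizes themselves for $1/2\le p<p_0$ is left open.

## 2. THE ALLOCATION MODEL

Consider $I$ strata and $J$ variables. Stratum $i$ has weight $W_i$, covariance matrix $S_i$, unit cost $c_i>0$ and sample size $n_i>0$. Write $A_i=W_i^2S_i=L_iL_i'$. Until Section 7, finite population corrections are ignored, and the vector of errors is taken to be

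$$e=\sum_{i=1}^I n_i^{-1/2}L_i\xi_i,\qquad \operatorname{Cov}(e)=V(n)=\sum_{i=1}^I A_i/n_i, \tag{1}$$

where the $\xi_i$ are independent standard normal vectors in $\mathbb R^J$. After restricting to a subspace if necessary, $V(n)$ is nonsingular.

Let $f_1,f_2,\dots$ be finitely many real, convex, positively homogeneous functions. For tolerances $v_k>0$, put

$$K(v)=\{e: f_k(e)\le v_k\text{ for all }k\},\qquad P(n,v)=\Pr\{e\in K(v)\}.$$

For example, $f_k(e)=|e_k|$ gives two-sided tolerances and $f_k(e)=e_k$ gives one-sided ones. Every closed convex set with the origin in its interior has this form. The requirement is *symmetric* if all $f_k$ are even. Put $F(e)=\max(0,\max_k f_k(e)/v_k)$, so that $K(v)=\{F\le1\}$. The argument $v$ is omitted when it is fixed. The problem is

$$\text{minimize}\quad g(n)=\sum_i c_in_i\qquad\text{subject to}\quad P(n,v)\ge p. \tag{2}$$

If $F$ vanishes on the range of $L_i$, stratum $i$ has no effect on $P$. Such strata are assumed to have been removed.

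Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(p)$. Unless stated otherwise, $1/2<p<1$. Define

$$\eta(p)=\frac{\varphi(z)}{z\Phi(z)}. \tag{3}$$

This function is decreasing. It equals 1 at $p_0\approx.6936$, and is about .42, .15 and .07 at $p=.8$, $.9$ and $.95$. Problem (2) will be called *regular* if $p>p_0$, or if it is symmetric and $p>1/2$.

Two classical results on the standard normal measure $\gamma$ will be used. For convex sets $C_0,C_1$, Ehrhard (1983) proves that $\Phi^{-1}\gamma((1-t)C_0+tC_1)$ is concave in $t\in[0,1]$. Landau and Shepp (1970) prove that a convex set with $\gamma(C)\ge\Phi(b)$, $b\ge0$, satisfies $\gamma(\lambda C)\ge\Phi(\lambda b)$ for $\lambda\ge1$. In the present notation,

$$P(n,v)\ge\Phi(b)\quad\Longrightarrow\quad P(\lambda^2n,v)=P(n,\lambda v)\ge\Phi(\lambda b). \tag{4}$$

## 3. CONVEXITY OF THE JOINT REQUIREMENT

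**Theorem 1.** *Let $p>1/2$ and $a\ge\eta(p)$. In the symmetric case any $a>0$ is allowed. Suppose that $P(n^0,v^0)\ge p$ and $P(n^1,v^1)\ge p$, and put*

$$n_i^t=\big((1-t)(n_i^0)^a+t(n_i^1)^a\big)^{1/a},\qquad v^t=(1-t)v^0+tv^1.$$

*Then $\log P(n^t,v^t)$ is concave on $[0,1]$. In particular, the feasible set is convex in the variables $(n_1^a,\dots,n_I^a,v)$.*

The proof compares two independent surveys having different allocations with two copies of an intermediate survey. Passing to the sum and difference of two copies is an old device. For its use in the symmetric case, see Brascamp and Lieb (1975) and the appendix of Cordero-Erausquin and Eskenazis (2025). Here the term caused by asymmetry is kept and is then bounded by Ehrhard's inequality.

**Lemma 1.** *Let $M_+,M_-$ be positive diagonal matrices with arithmetic mean $\bar M$ and harmonic mean $\hat M$. Let $C_+,C_-,C$ be closed convex sets with $(C_++C_-)/2\subset C$. If $X_\pm\sim N(0,M_\pm^{-1})$, then*

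$$\Pr\{X_+\in C_+\}\Pr\{X_-\in C_-\}\le\Pr\Big\{\frac{T+U}{\sqrt2}\in C,\ \frac{T-U}{\sqrt2}\in C\Big\}, \tag{5}$$

*where $U\sim N(0,\bar M^{-1})$ and $T\sim N(0,\hat M^{-1})$ are independent.*

*Proof.* Take $X_+$ and $X_-$ independent. Put $T=(X_++X_-)/\sqrt2$, $U_0=(X_+-X_-)/\sqrt2$ and $\Delta=\bar M^{-1}(M_+-M_-)/2$. Completing the square gives

$$X_+'M_+X_++X_-'M_-X_-=(U_0+\Delta T)'\bar M(U_0+\Delta T)+T'\hat MT.$$

Thus $T$ and $U=U_0+\Delta T$ have the stated joint distribution. Let $\nu$ be the law of $U$, and put

$$E_y=\{u:(y+u)/\sqrt2\in C_+,\ (y-u)/\sqrt2\in C_-\}.$$

Given $T=y$, the event on the left of (5) has probability $\nu(E_y+\Delta y)$. Since $\nu$ is symmetric and log-concave,

$$\nu(E_y+\Delta y)=\sqrt{\nu(E_y+\Delta y)\,\nu(-E_y-\Delta y)}\le\nu\big((E_y-E_y)/2\big).$$

If $u,\tilde u\in E_y$, each of the two points $(y\pm(u-\tilde u)/2)/\sqrt2$ is the midpoint of a point of $C_+$ and a point of $C_-$, and so lies in $C$. Averaging over $y$ proves (5). ∎

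**Lemma 2.** *Let $X$ be standard normal, and let $C$ be closed and convex with $\gamma(C)\ge p>1/2$. Put $m=E(X\mid X\in C)$ and $G=\mathrm{Id}-E(XX'\mid X\in C)$. Then $mm'\preceq\eta(p)G$. In particular, $G$ is positive semidefinite.*

*Proof.* If $\gamma(C)=1$, both sides vanish. Otherwise write $q(y)=\gamma(C-y)=\Phi(\psi(y))$. By Ehrhard's inequality $\psi$ is concave, so

$$\nabla^2q=\varphi(\psi)\big(\nabla^2\psi-\psi\,\nabla\psi\nabla\psi'\big)\preceq-\frac{\psi}{\varphi(\psi)}\nabla q\nabla q'.$$

Differentiating the normal density gives $\nabla q=qm$ and $\nabla^2q=-qG$ at $y=0$. Hence $mm'\preceq\eta(\gamma(C))G$. The result follows because $\eta$ is positive and decreasing. ∎

*Proof of Theorem 1.* Stack the vectors $(n_i^t)^{-1/2}\xi_i$ into one normal vector. Its precision matrix $M_t$ is diagonal, and $P(n^t,v^t)$ is the probability that it lies in

$$C_t=\Big\{x:\sum_iL_ix_i\in K(v^t)\Big\}.$$

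Convexity of the $f_k$ gives $(C_{t+h}+C_{t-h})/2\subset C_t$. Since boundaries of convex sets have measure zero, $P$ is continuous. Put $\ell(t)=\log P(n^t,v^t)$.

Fix $t\in(0,1)$ with $\ell(t)\ge\log p$, and rescale the coordinates so that $M_t=\mathrm{Id}$. Then $M_{t\pm h}=(\mathrm{Id}\pm ahB)^{1/a}$ for a diagonal matrix $B$. The two means of these matrices are

$$\bar M=\mathrm{Id}+\tfrac12(1-a)h^2B^2+O(h^3),\qquad \hat M=\mathrm{Id}-\tfrac12(1+a)h^2B^2+O(h^3).$$

Apply Lemma 1 with $C=C_t$. The right side of (5) is a smooth function of $(\bar M,\hat M)$, equal to $\gamma(C)^2$ at $(\mathrm{Id},\mathrm{Id})$. At that point, given the event in (5), the vectors $(T\pm U)/\sqrt2$ are independent with law $\gamma(\cdot\mid C)$. The conditional second moment matrices of $U$ and $T$ are therefore $\mathrm{Id}-G-mm'$ and $\mathrm{Id}-G+mm'$. Differentiating the density shows that the logarithm of the right side of (5) is

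$$2\ell(t)+\tfrac12\operatorname{tr}\big[(\bar M-\mathrm{Id})(G+mm')\big]+\tfrac12\operatorname{tr}\big[(\hat M-\mathrm{Id})(G-mm')\big]+O(h^4).$$

Consequently

$$\ell(t+h)+\ell(t-h)-2\ell(t)\le\tfrac12h^2\operatorname{tr}\big[B^2(mm'-aG)\big]+O(h^3). \tag{6}$$

The trace is nonpositive by Lemma 2, with $m=0$ in the symmetric case. A continuous function whose upper symmetric second derivative is nowhere positive is concave. The theorem therefore holds whenever $P\ge p$ along the whole path.

To remove this condition, put $\mu(\lambda)=\min_tP(n^t,\lambda v^t)$. This function is continuous and tends to 1 as $\lambda\to\infty$. If $\lambda>1$ and $\mu(\lambda)\ge p$, the case just proved places the minimum at an endpoint, and (4) gives $\mu(\lambda)\ge\Phi(\lambda z)>p$. Thus $\mu$ never equals $p$ on $(1,\infty)$. It follows that $\mu(1)\ge p$. ∎

The level $1/2$ cannot be lowered, whatever monotone transformations of the $n_i$ are allowed. Take three strata, each carrying one independent variable of variance $1/n_i$, and fix $n_2=n_3=1$. The requirement $e_1+|e_2|\le.7$ has probability

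$$E\,\Phi\big(\sqrt{n_1}(.7-|e_2|)\big).$$

This tends to $1/2$ as $n_1\to0$. It then falls below $1/2$, because $E|e_2|>.7$, and it tends to $\Pr\{|e_2|<.7\}>1/2$ as $n_1\to\infty$. Given $p<1/2$, add a tolerance on $|e_3|$ that holds with probability slightly above $2p$. Small and large values of $n_1$ are then feasible, while some intermediate values are not.

## 4. THE OPTIMUM ALLOCATION

For a feasible allocation $n$, define

$$\Lambda_0=V^{-1}-V^{-1}E(ee'\mid e\in K)V^{-1}.$$

Lemma 2, applied to $V^{-1/2}K$, shows that $\Lambda_0$ is positive semidefinite. Differentiating either the density of $e$ or that of the stacked vector gives

$$2n_i\frac{\partial P}{\partial n_i}=P\,\frac{\operatorname{tr}(\Lambda_0A_i)}{n_i}=E\big[(J-|\xi_i|^2)\mathbf 1\{e\in K\}\big]. \tag{7}$$

If $P=\Phi(b)$, differentiating (4) at $\lambda=1$ shows that these quantities sum to at least $b\varphi(b)>0$. One may therefore put

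$$\Lambda(n)=\Lambda_0/\operatorname{tr}(\Lambda_0V),\qquad s_i(n)=\operatorname{tr}(\Lambda(n)A_i)/n_i.$$

The $s_i$ are nonnegative, sum to one, and are proportional to the quantities in (7).

Suppose that $P(\tilde n)\ge P(n)\ge p$. By Theorem 1, the derivative of $\log P$ at the start of the path from $n$ to $\tilde n$ is nonnegative. For every $a$ allowed in that theorem, this says that

$$\sum_i s_i(n)\,(\tilde n_i/n_i)^a\ge1. \tag{8}$$

**Theorem 2.** *A regular problem has a unique optimum $n^*$. It is the only solution of*

$$P(n)=p,\qquad c_in_i/g(n)=s_i(n),\quad 1\le i\le I. \tag{9}$$

*With $\Lambda^*=\Lambda(n^*)$,*

$$n_i^*=\sqrt{\operatorname{tr}(\Lambda^*A_i)/c_i}\ \sum_{k=1}^I\sqrt{c_k\operatorname{tr}(\Lambda^*A_k)}. \tag{10}$$

*Proof.* The function $F$ is the maximum of its linear minorants, and it does not vanish on the range of $L_i$. Hence there is a vector $u$ with $u'e\le F(e)$ for all $e$ and $u'A_iu>0$. Every feasible $n$ satisfies $p\le\Phi((u'Vu)^{-1/2})$, and so $n_i\ge z^2u'A_iu$. The feasible set is nonempty, and its intersection with any budget constraint is therefore compact. Thus an optimum exists. Its constraint is active and $\nabla P\ne0$, so the Lagrange conditions give (9).

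Conversely, suppose that $n$ satisfies (9) and that $\tilde n$ is feasible. Regularity allows some $a<1$ in (8). Then

$$\frac{g(\tilde n)}{g(n)}=\sum_is_i\frac{\tilde n_i}{n_i}\ge\Big(\sum_is_i(\tilde n_i/n_i)^a\Big)^{1/a}\ge1.$$

Since all $s_i>0$, equality forces $\tilde n=n$. Finally, (9) gives $n_i=\sqrt{g(n)\operatorname{tr}(\Lambda A_i)/c_i}$. Multiplying by $c_i$ and summing yields (10). ∎

Formula (10) is Neyman's allocation for the single constraint $\operatorname{tr}(\Lambda^*V(n))\le1$. The weighted average method is thus exactly optimal for the joint requirement, provided that covariances are weighted as well as variances. The requirement itself determines the weights.

## 5. SENSITIVITY OF SURVEY COST TO THE TOLERANCES

Let $g^*(v)$ denote the optimum cost.

**Theorem 3.** *For a regular problem, $g^*(v)^{-1/2}$ is concave and homogeneous of degree one. If $P(n^*,\cdot)$ is continuously differentiable near $v$, as it is for a rectangular region, then*

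$$\frac{\partial g^*}{\partial v_k}=-2\,\frac{\alpha_k^*}{v_k}\,g^*,\qquad \alpha_k^*=\frac{v_k\,\partial P/\partial v_k}{\sum_jv_j\,\partial P/\partial v_j}. \tag{11}$$

*In that case every positive vector $\tilde v$ satisfies*

$$g^*(\tilde v)\ge g^*(v)\Big(\sum_k\alpha_k^*\tilde v_k/v_k\Big)^{-2}. \tag{12}$$

*Proof.* The identity in (4) gives $g^*(\lambda v)=\lambda^{-2}g^*(v)$. Theorem 1 with $a=1$ shows that $\{v:g^*(v)\le1\}$ is convex. A positive function that is homogeneous of degree one and has convex upper level sets is concave.

For $\tilde v$ near $v$, define $\lambda(\tilde v)$ by $P(n^*,\lambda\tilde v)=p$. By (4) and the implicit function theorem, $\partial\lambda/\partial\tilde v_k=-\alpha_k^*/v_k$ at $v$. Since $\lambda^2n^*$ is feasible for $\tilde v$,

$$g^*(\tilde v)^{-1/2}\ge\lambda(\tilde v)^{-1}g^*(v)^{-1/2},$$

with equality at $v$. A concave function touched from below by a differentiable function is differentiable there, with the same gradient. This gives (11). The tangent plane bound for $g^{*-1/2}$ is (12). ∎

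Formula (11) has the same form as Bethel's shadow price formula. Inequality (12) limits the saving from a change of tolerances of any size.

## 6. PROGRAMMING CONSIDERATIONS

Equation (9) suggests moving the budget shares $w_i=c_in_i/g(n)$ toward the $s_i$. Fix $0<\epsilon\le1$ and put $\tau=\epsilon/(8I)$.

1. Take $w_i=1/I$.
2. Choose $n_i$ proportional to $w_i/c_i$, scaled so that $p\le P(n)\le\Phi(z\sqrt{1+\epsilon})$. Record $n$.
3. Find numbers $\hat s_i\ge s_i(n)$ with $\sum_i\hat s_i\le1+\epsilon/4$.
4. Replace $w_i$ by $(w_i+\tau\hat s_i)/(1+\tau\sum_k\hat s_k)$, and return to Step 2.

The update is of the type that Orseau, Lattimore and Legg (2017) use for prediction with logarithmic loss.

**Theorem 4.** *For a regular problem, one of the first $1+\lfloor23\,I\epsilon^{-2}\log I\rfloor$ recorded allocations costs at most $(1+\epsilon)^2g^*$. For fixed $p$, the algorithm can be carried out with failure probability at most $\delta$ using polynomially many normal variates, arithmetic operations and evaluations of $F$. The polynomial depends only on $I$, $J$, $1/\epsilon$ and $1/\delta$.*

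*Proof.* Consider an iteration with $g(n)>(1+\epsilon)^2g^*$. By (4), $P((1+\epsilon)n^*)\ge P(n)$. Let $w_i^*$ be the optimum shares and put $r_i=\hat s_i/w_i$. Then (8) with $a=1$ gives

$$\sum_iw_i^*r_i\ge\frac{g(n)}{(1+\epsilon)g^*}>1+\epsilon.$$

Put $u_i=w_i^*+2\tau$, so that $\sum u_i=1+\epsilon/4$. Since $\log(1+x)\ge x/(1+x)$,

$$u_i\log(1+\tau r_i)\ge\tau\,\frac{w_i^*r_i+2\tau r_i}{1+\tau r_i}\ge\tau\min(w_i^*r_i,2).$$

The sum over $i$ is at least $\tau(1+\epsilon)$. Step 4 therefore increases $\sum u_i\log w_i$ by at least

$$\tau(1+\epsilon)-\tau(1+\epsilon/4)^2\ge 7\epsilon^2/(128I).$$

The quantity $\sum u_i\log w_i$ starts at or above $-\frac54\log I$ and is never positive. At most $\frac{160}{7}I\epsilon^{-2}\log I$ such iterations can thus occur before the first success.

In Step 2, draw values of $F(e)$ under the allocation $w_i/c_i$. Take their empirical quantile at the midpoint of the permitted range of probabilities, and use its square as the scale factor. The distribution of $F(e)$ has no atom except possibly one of mass at most $1/2$ at zero, and the permitted range has length of order $\epsilon$. Polynomially many draws therefore suffice.

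In Step 3, estimate the last expression in (7) by a sample mean. Each summand has variance at most $2J$, and the sum of the expectations is bounded below by a positive constant depending only on $p$. By Chebyshev's inequality, polynomially many draws determine every $s_i$ within $\epsilon/(8I)$. Adding $\epsilon/(8I)$ to each estimate gives $\hat s_i$. A union bound over the iterations completes the proof. ∎

For an asymmetric requirement with $1/2<p\le p_0$, run the algorithm at level .7. By (4), the result is feasible and costs at most $.28(1+\epsilon)^2g^*/z^2$. A constant factor is thus attainable at every fixed $p>1/2$. Below $1/2$ the situation is entirely different.

**Theorem 5.** *Fix $0<p<1/2$. It is NP-hard to approximate (2) within any factor bounded by a polynomial in the length of the input, even when all $f_k$ are linear.*

The proof uses the following case of the main theorem of Guruswami and Lee (2018). Fix an integer $Q\ge2$ and a number $\delta>0$. Given a hypergraph on $I$ vertices whose edges have $3Q$ vertices each, it is NP-hard to distinguish between these two cases.

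(Y) The vertices can be given three colours so that each colour occurs at least $Q-1$ times in each edge.

(N) Every set of at least $\delta I$ vertices contains an edge.

*Proof.* For $\sigma\in[0,\infty)^I$, let $\|\sigma\|$ be the largest of the averages of $\sigma$ over the edges and of the numbers $\sigma_i/(3Q)$. Put $\theta=(Q+2)/(3Q)$ and $\rho(\sigma)^2=\sum\sigma_i^2/I$. In case (Y), the largest colour class $H$ satisfies

$$|H|\ge I/3,\qquad\|\mathbf 1_H\|\le\theta. \tag{13}$$

In case (N), the set $\{i:\sigma_i>\|\sigma\|\}$ contains no edge. Hence

$$\#\{i:\sigma_i>\|\sigma\|\}<\delta I,\qquad\rho(\sigma)^2\le(1+9Q^2\delta)\|\sigma\|^2. \tag{14}$$

Create one stratum of unit cost for each vertex, and put $\sigma_i=n_i^{-1/2}$. Stratum $i$ carries its own independent variables. Their errors are $e_{i0}$, with variance $\sigma_i^2/I$, and $e_{i1},\dots,e_{iD}$, each with variance $\sigma_i^2$. Put

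$$Y=\sum_ie_{i0},\qquad X_i=\beta^{-1}\max_{1\le l\le D}|e_{il}|,$$

where $\beta$ is a close rational approximation to $\sqrt{2\log D}$. For large $D$, normal tail bounds give $\Pr\{|X_i-\sigma_i|>\delta\sigma_i\}\le D^{-\delta}$. A value of $D$ polynomial in $I$ therefore ensures that, with probability at least $1-\delta$,

$$(1-\delta)\|\sigma\|\le\|X\|\le(1+\delta)\|\sigma\|. \tag{15}$$

The variable $Y$ is independent of $X$ and has variance $\rho(\sigma)^2$.

Take $Q=20$, $v=2^{-I}$ and a rational $\kappa$ between $1.2|z|$ and $1.3|z|$. Require that

$$\kappa\|X\|+Y\le v.$$

Since $Q$ is fixed, this is a system of polynomially many linear inequalities.

In case (Y), take $\sigma_i=1$ on $H$ and $\sigma_i=\delta$ elsewhere. By (13) and (15),

$$P\ge(1-\delta)\,\Phi\big(-\sqrt3\,\kappa(1+\delta)(\theta+\delta)\big).$$

This exceeds $p$ for small $\delta$, because $1.3\sqrt3\,\theta<1$. Hence $g^*\le I/\delta^2$.

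In case (N), suppose that $\|\sigma\|\ge v/(\kappa\delta)$. By (14) and (15),

$$P\le\delta+\Phi\big(-\kappa(1-2\delta)/\sqrt{1+9Q^2\delta}\,\big).$$

This is less than $p$ for small $\delta$. Every feasible allocation thus has $\sigma_i<3Qv/(\kappa\delta)$ for all $i$, and so $g^*\ge I\,4^I(\kappa\delta/3Q)^2$.

The choice of $\delta$ depends only on $p$. The optimum costs in the two cases differ by a factor exponential in $I$, while the input has length polynomial in $I$. ∎

## 7. FINITE POPULATION CORRECTIONS

Now let stratum $i$ contain $N_i$ units, and replace $1/n_i$ in (1) by $1/n_i-1/N_i$, where $0<n_i\le N_i$. For variance constraints this only changes the right-hand sides. For the joint requirement it changes the complexity of the problem. Put

$$R_p=\frac{\varphi(z)}{(1-p)z},$$

and note that $R_p\to1$ as $p\to1$.

**Theorem 6.** *With finite population corrections, the following statements hold.*

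*(i) Let $a<1$ be allowed in Theorem 1. If the sampling fractions are restricted to at most $(1-a)/2$, a change of variables makes the problem a convex program.*

*(ii) Without this restriction, approximation within any constant factor below $27/25$ is NP-hard. This holds for every fixed $p\in(0,1)$, even for two-sided linear tolerances.*

*(iii) For fixed $p>1/2$ and linear $f_k$, a randomized polynomial-time algorithm finds, with high probability, a feasible allocation of cost at most $(1+\epsilon)\frac{27}{25}R_p^2\,g^*$.*

*Proof.* (i) Theorem 1 applies to the effective sample sizes $n_i/(1-n_i/N_i)$. Let $y_i$ be their $a$-th powers. The feasible set is convex in $y$, and the restrictions are upper bounds on the $y_i$. With $q_i=n_i/N_i$,

$$\frac{d^2q_i}{dy_i^2}=\frac{q_i(1-q_i)(1-a-2q_i)}{a^2y_i^2}\ge0.$$

The cost is therefore convex as well.

For the other two parts, put $\sigma_i=\sqrt{N_i/n_i-1}$. Then

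$$e=\sum_i\sigma_iN_i^{-1/2}L_i\xi_i,\qquad g=\sum_ic_iN_i\,h(\sigma_i),\qquad h(\sigma)=\frac1{1+\sigma^2}. \tag{16}$$

(ii) Use the construction of Theorem 5 with equal $N_i$, scaled so that $e_{i1},\dots,e_{iD}$ again have variance $\sigma_i^2$. Take $\delta<\min(p,1-p)$, and require that $\|X\|\le(1+\delta)\theta$. This is a system of two-sided linear tolerances. Measure cost as a fraction of the cost of a census.

In case (Y), $\sigma=\mathbf 1_H$ is feasible by (13) and (15). It samples half of each stratum in $H$ and all of every other stratum, so it costs at most $5/6$.

In case (N), feasibility and (15) force $\|\sigma\|\le\theta(1+\delta)/(1-\delta)$. By (14), the cost is at least

$$(1-\delta)\,h\big(\theta(1+\delta)/(1-\delta)\big).$$

For large $Q$ and small $\delta$ this is arbitrarily close to $h(1/3)=9/10$. The ratio of $9/10$ to $5/6$ is $27/25$.

(iii) Define $\hat h(\sigma)=1-\sigma/2$ on $[0,1]$ and $\hat h=h$ on $[1,\infty)$. This function is convex. On $[0,1]$ the ratio $\hat h/h$ equals $1-\sigma(1-\sigma)^2/2$, so

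$$\hat h\le h\le\tfrac{27}{25}\hat h. \tag{17}$$

Let $\mathcal R(\sigma)$ be the average of the quantiles of $F(e)$ at levels between $p$ and 1. This is the conditional value at risk, a standard convex substitute for a chance constraint (Rockafellar and Uryasev 2000; Nemirovski and Shapiro 2006). It satisfies

$$\mathcal R(\sigma)=\min_t\big\{t+E(F(e)-t)_+/(1-p)\big\}, \tag{18}$$

with the minimum attained at the $p$-quantile. Since $e$ is linear in $\sigma$, the function $\mathcal R$ is convex and positively homogeneous. Consider the convex program

$$\text{minimize}\quad\sum_ic_iN_i\hat h(\sigma_i)\qquad\text{subject to}\quad\mathcal R(\sigma)\le1,\ \sigma\ge0. \tag{19}$$

Every feasible point of (19) has $P\ge p$. Conversely, if $P\ge p$, then (4) bounds the quantile of $F(e)$ at each level $u\ge p$ by $\Phi^{-1}(u)/z$. Averaging gives $\mathcal R(\sigma)\le R_p$, so $\sigma/R_p$ is feasible for (19). Since $h(\sigma/R_p)\le R_p^2h(\sigma)$, it follows from (17) that a solution of (19) has true cost at most $\frac{27}{25}R_p^2g^*$.

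It remains to solve (19) approximately. Put $Z_i=N_i^{-1/2}(F(L_i\xi_i)+F(-L_i\xi_i))$ and $\mu_i=EZ_i>0$. Each $Z_i$ is a seminorm of a normal vector, so $Z_i/\mu_i$ is sub-Gaussian with an absolute constant. Thus $\mu_i$ can be estimated within a constant factor by sampling.

Jensen's inequality gives $\mathcal R(\sigma)\ge EF(e)\ge\sigma_i\mu_i/2$. The search may therefore be confined to a box on which $\sigma_i\mu_i=O(1)$ and $0\le t\le1$. In these coordinates both the size and the Lipschitz constant of $(F(e)-t)_+$ are $O(1+\sum Z_i/\mu_i)$. A sub-Gaussian tail bound and a union bound over a grid show that polynomially many draws estimate its mean within $(1-p)\epsilon'$, uniformly on the box.

Replace the expectation in (18) by the sample mean, and replace the bound 1 in (19) by $1-\epsilon'$. Every feasible point of this sampled program is feasible for (19). An optimal pair $(\sigma,t)$ for (19), multiplied by $1-2\epsilon'$, is feasible for the sampled program. The cost bound above therefore grows by at most $(1-2\epsilon')^{-2}$. The sampled program has an explicit convex objective and polyhedral constraints, and the ellipsoid method solves it to the required accuracy in polynomial time. Taking $\epsilon'$ to be a small multiple of $\epsilon$ completes the proof. ∎

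Thus, unless NP has randomized polynomial-time algorithms, the best attainable cost ratio for linear tolerances tends to $27/25$ as the confidence level tends to one.

## 8. EXAMPLES

Both examples ignore finite population corrections.

First consider the tolerances $|e_j|\le v_j$. Let $n^B$ be the least-cost allocation under the constraints $\operatorname{Var}(e_j)\le v_j^2$, and define $q_J$ by $(2\Phi(q_J)-1)^J=p$. Šidák (1967) shows that the joint probability is at least the product of the marginal probabilities, so $q_J^2n^B$ is feasible. Every feasible allocation has $\operatorname{Var}(e_j)\le v_j^2/q_1^2$, so $g^*\ge q_1^2g(n^B)$. The best multiple of $n^B$ therefore costs at most $(q_J/q_1)^2g^*$.

This bound is sharp. Let one stratum of unit cost carry one variable, and let a second stratum of cost $c$ carry $J-1$ independent variables. With unit variances and tolerances, $n^B=(1,1)$. As $c\to0$, the cost of its least feasible multiple tends to $q_J^2$, while $g^*\to q_1^2$. At $p=.9$ the ratio is about 1.83 for four variables and 3.97 for one hundred, and it grows in proportion to $\log J$. The algorithm of Section 6 reduces it to $(1+\epsilon)^2$.

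As an asymmetric example, suppose that a study must identify the largest of $I$ normal means, and that the planning values put the first mean ahead of the $i$-th by $v_i>0$. The selection is correct when $e_i-e_1\le v_i$ for all $i\ge2$. Bechhofer, Hayter and Tamhane (1991) study allocation for this criterion. It is often replaced by a Bonferroni approximation (Chen, Lin, Yücesan and Chick 2000) or by a large deviation rate (Glynn and Juneja 2004).

For $p>p_0$, Theorems 1, 2 and 4 apply to the exact probability, with all sample sizes varying and with arbitrary variances and costs. The problem is convex and its optimum is unique. The same holds for selecting the best several populations or for ranking all of them.

## 9. DISCUSSION

At the confidence levels used in practice, and with negligible sampling fractions, the joint requirement has the same useful structure as separate variance constraints. It has a unique optimum of Neyman's form, simple shadow prices, and an algorithm that needs no starting values. Theorem 1 also applies beyond stratified sampling. Any two positive definite matrices can be diagonalized simultaneously, so for $p\ge p_0$ the information matrices that give a convex region probability at least $p$ form a convex set.

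All results assume normal errors and planning values for the covariances. They do not assess the normal approximation for small or highly skewed strata. Sample sizes are continuous, although (7) shows that rounding upward preserves feasibility when $p>1/2$.

Two gaps remain. For asymmetric regions and $1/2<p<p_0$, only convexity after a power transformation and a constant-factor approximation have been proved. It seems plausible that the feasible set is convex in $n$ itself for every $p\ge1/2$, but Lemma 1 is not exact for half-spaces and does not yield this. With finite population corrections, the best ratio at a fixed $p>1/2$ is known only to lie between $27/25$ and $\frac{27}{25}R_p^2$.
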